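# The Trade-off between Size and Accuracy in Extended Formulations of Order Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary choice probabilities that a random preference model allows form a polytope. For linear orders, weak orders, interval orders and semiorders on $n$ alternatives, these polytopes have extended formulations through network flows, but every exact linear formulation has exponential size. We determine how closely a smaller formulation, linear or semidefinite, can fit each model. For all four polytopes, and every $s$ from a constant multiple of $\log n$ up to $n$, the best formulation of size $2^s$ fits within a dilation factor $\Theta(\log(2n/s))$. For linear orders, this factor is attained by a truncated flow network together with one small semidefinite constraint. The matching lower bound is unconditional. Thus size $2^{\varepsilon n}$ suffices for a factor $O(\log(1/\varepsilon))$, every constant factor requires size $2^{\Omega(n)}$, and the best factor at polynomial size is $\Theta(\log n)$.

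## 1. Introduction

A decision maker who faces the same two alternatives repeatedly does not always choose the same one. Random preference models attribute this variability to a probability distribution over preference relations of a given type. They are used to ask whether preferences are transitive, and whether they can be represented by utilities with or without a threshold. The predictions of such a model form a polytope, so testing the model requires a workable description of that polytope.

Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) obtained such descriptions as projections of network flow polytopes. Their formulations have size $n2^{n-1}$ for linear orders, $3^n-2^n$ for weak orders, $2n3^{n-1}$ for interval orders and $2^{\Theta(n\log n)}$ for semiorders. They also deduced from Maksimenko (2017) that exponential size is unavoidable. That conclusion concerns exact linear descriptions. It leaves two options open to someone who wants to study many alternatives: accept an approximation of the model, and allow semidefinite constraints.

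Here we determine, up to constant factors, what these options achieve. **For each of the four polytopes, the best dilation factor attainable at size $2^s$ is $\Theta(\log(2n/s))$.**

The closest earlier work lies at the polynomial end of this range. Approximating the linear order polytope by dilation is dual to approximating the advantage of the best ranking over a random one. Charikar, Makarychev and Makarychev (2007) achieved a factor $O(\log n)$ for that problem. Guruswami, Manokaran and Raghavendra (2008) showed that every constant factor is Unique Games-hard. For the cut polytope, which enters the case of weak orders, the factor $O(\log n)$ is due to Nemirovski, Roos and Terlaky (1999) and Charikar and Wirth (2004). Our upper bound improves on the logarithmic factor once $s=n^{1-o(1)}$. Our lower bound shows that no semidefinite formulation can do so earlier.

Lower bounds for arbitrary semidefinite formulations originate with Lee, Raghavendra and Steurer (2015). Kothari and Lin (2026) recently obtained size $\exp(\Omega(n/\log^2 n))$ for constraint satisfaction problems; see also OpenAI (2026) and the preprint arXiv:2612.35578. Lemma 6 below belongs to this line of work, and we claim no priority for the principle behind it. We prove it because we need large alphabets and no logarithmic loss. The order-specific task is to turn the size of an alphabet into a gap of logarithmic order.

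Section 2 introduces the polytopes, and Section 3 states the main theorem. Section 4 builds the formulations, one model at a time. Section 5 relates them to statistical testing. Section 6 proves their optimality, and Section 7 concludes.

## 2. Preference Models and their Polytopes

Let $S$ be a set of $n\ge2$ alternatives. A relation $R$ on $S$ is a *weak order* if $iRj\iff u(i)<u(j)$ for some real function $u$, and a *linear order* if $u$ can be taken injective. It is an *interval order* if $iRj\iff h(i)<\ell(j)$ for some intervals $[\ell(i),h(i)]$, and a *semiorder* if these intervals can have equal length.

We use two classical characterizations (see Fishburn, 1985). An irreflexive relation is an interval order exactly when $iRj$ and $i'Rj'$ imply $iRj'$ or $i'Rj$. An interval order is a semiorder exactly when no element is incomparable to all members of a three-element chain.

We regard the characteristic vector $x^R$ as a matrix with zero diagonal. The four *order polytopes*
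$$P_{\rm LO}\subseteq P_{\rm WO}\subseteq P_{\rm SO}\subseteq P_{\rm IO}$$
are the convex hulls of these matrices over linear orders, weak orders, semiorders and interval orders. Let $J$ be the matrix with zero diagonal and all other entries one. Put
$$A^R=x^R-(x^R)^{\top},\qquad K=\operatorname{conv}\{A^R: R\text{ a linear order on }S\}.$$
Then $P_{\rm LO}=\frac12(J+K)$ and $K=-K$. Breaking ties at random shows that $A^R\in K$ for every weak order $R$. For a relation on a subset of $S$, we extend $A^R$ by zeros.

**Proposition 1.**

1. If $R_1,\dots,R_t$ are linear orders on disjoint subsets of $S$, then $\sum_l A^{R_l}\in K$.
2. Each order polytope $P$ satisfies $K\subseteq\{x-x^\top:x\in P\}\subseteq 3K$.

*Proof.* For (1), treat each uncovered alternative as a one-element order. Concatenate the orders in some sequence and in the opposite sequence, and average.

For (2), represent an interval order $R$ with all $2n$ endpoints distinct. For $i\ne j$,
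$$2A^R_{ij}=\operatorname{sgn}(\ell(j)-h(i))+\operatorname{sgn}(h(j)-\ell(i)).$$
Let $A^\ell,A^h\in K$ rank the alternatives by lower and by upper endpoints. Choosing one endpoint per alternative independently at random gives $\frac14(A^\ell+A^h+2A^R)\in K$. Hence $A^R\in 3K$. ∎

Call a matrix $Z$ a *unit product* if $Z_{ij}=\langle u_i,v_j\rangle$ for vectors of norm at most one. By Grothendieck's inequality, whose constant is below $2$ (Krivine, 1979), every unit product lies in $2\operatorname{conv}\{xy^\top:x,y\in\{\pm1\}^S\}$. We write $\circ$ for the entrywise product.

**Proposition 2.** Let $Z$ be a unit product. Then $Z-Z^\top\in24K$. If $Z$ is symmetric and $A\in K$, then $Z\circ A\in20K$.

*Proof.* For $X,Y\subseteq S$, write $X\wedge Y=1_X1_Y^\top-1_Y1_X^\top$. If $X$ and $Y$ are disjoint, then $X\wedge Y\in K$: put $X$ before $Y$, and put the other alternatives either first or last. Splitting off $X\cap Y$ gives $X\wedge Y\in3K$ in general. Thus $xy^\top-yx^\top\in12K$ for sign vectors, which proves the first claim.

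Next, $\frac12(xy^\top+yx^\top)=pp^\top-p'p'^\top$, where $p=(x+y)/2$ and $p'=(x-y)/2$. If $p=1_X-1_Y$ with $X,Y$ disjoint, then
$$pp^\top=2\cdot1_X1_X^\top+2\cdot1_Y1_Y^\top-1_{X\cup Y}1_{X\cup Y}^\top .$$
By Proposition 1(1), each matrix $(1_X1_X^\top)\circ A$ lies in $K$. The second claim follows, with constant $2\cdot2\cdot5$. ∎

## 3. Approximate Descriptions of Order Polytopes

### 3.1. The concept of an approximate formulation

A convex set has a *formulation of size $r$* if it is an affine image of the intersection of an affine subspace with the cone of positive semidefinite $r\times r$ matrices. A linear inequality counts as a $1\times1$ block, so linear extended formulations are included. Sizes add under Minkowski sums.

A set $Q$ *fits $P$ within the factor* $\lambda\ge1$ if, for some *center* $p^0\in P$,
$$P\subseteq Q\subseteq p^0+\lambda(P-p^0).$$
Let $\lambda(P,s)$ be the infimum of such factors over all centers and all sets $Q$ with a formulation of size at most $2^s$.

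### 3.2. The trade-off

**Theorem 1.** There are absolute constants $c_1,C_1>0$ such that each of the four order polytopes $P$ on $n$ alternatives satisfies
$$c_1\log_2\frac{2n}{s}\;\le\;\lambda(P,s)\;\le\;C_1\log_2\frac{2n}{s}\qquad\text{whenever } C_1\log_2 n\le s\le n .$$
The lower bound holds for all $1\le s\le n$.

The idea of the upper bound is to cut a ranking into consecutive blocks of $k$ alternatives. The order among blocks has $\log_2(n/k)$ binary scales, and each scale costs a constant in the factor. The orders within blocks are carried by a flow network that stops at level $k$. All those finer scales together cost only one more constant.

## 4. Customizing the Formulations

Fix an integer $k$ with $1\le k\le n$.

### 4.1. The case of the linear order polytope

We truncate the linear order network of Davis-Stober et al. (2018). The nodes are the subsets of $S$ of size at most $k$, together with a sink, and the source is $\varnothing$. There is an arc $(X,X\cup\{j\})$ whenever $j\notin X$ and $|X|<k$, and an arc from every nonempty $X$ to the sink.

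We allow flows $\Phi$ of any value, subject to one constraint per alternative $j$: the arcs that add $j$ carry at most one unit in total. Project a flow by
$$x_{ij}=\sum_{X\ni i,\;X\not\ni j}\Phi_{(X,X\cup\{j\})},\qquad A=x-x^\top,$$
and let $F_k$ be the image. By path decomposition, $F_k$ consists of the sums $\sum_R y_RA^R$ with the following properties. The index $R$ ranges over linear orders on sets of at most $k$ alternatives, all $y_R\ge0$, and the orders containing any given alternative have total weight at most one.

Let $\Gamma=\{Z-Z^\top:Z\text{ a unit product}\}$. The unit products are the off-diagonal blocks of the positive semidefinite $2n\times2n$ matrices with unit diagonal, so $\Gamma$ has a formulation of size $2n$.

**Theorem 2.** Let $t=\lceil\log_2(n/k)\rceil$ and $Q_1=t\Gamma+F_k$. Then
$$K\subseteq Q_1\subseteq(24t+402)K,$$
and $Q_1$ has a formulation of size at most $3n+(k+1)\sum_{l\le k}\binom nl$. In particular, $\frac12(J+Q_1)$ fits $P_{\rm LO}$ within the factor $24t+402$, with center $J/2$.

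*Proof.* The size bound follows by counting arcs.

Cut a linear order into consecutive blocks of size at most $k$, numbered by strings of $t$ binary digits. The comparisons within blocks form a point of $F_k$. Put $Z^l_{ij}=1$ if the block numbers of $i$ and $j$ agree before digit $l$ and have digits $0$ and $1$ there; otherwise put $Z^l_{ij}=0$. Each $Z^l$ is a unit product, with coordinate vectors indexed by prefixes. The comparisons between blocks sum to $\sum_l(Z^l-Z^{l\top})$. Thus $K\subseteq Q_1$.

Since $\Gamma\subseteq24K$, it remains to show that $F_k\subseteq402K$. Let $A=\sum_Ry_RA^R\in F_k$, and let $G_{ij}$ be the total weight of the orders containing both $i$ and $j$. This is a Gram matrix, say $G_{ij}=\langle g_i,g_j\rangle$, and $G_{ii}\le1$.

Independently for each $R$, draw a Poisson number of copies of $R$ with mean $y_R$. From every copy, delete the alternatives that also occur in another copy. The remaining orders are disjoint, so their sum lies in $K$. A comparison of $i$ and $j$ survives from $R$ with probability $y_R\exp(-G_{ii}-G_{jj}+G_{ij})$. The expected sum $B\in K$ therefore satisfies
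$$A=Z\circ B,\qquad Z_{ij}=\exp(G_{ii}+G_{jj}-G_{ij}).$$
Now $Z_{ij}=\langle u_i,v_j\rangle$ for
$$u_i=e^{G_{ii}}\bigoplus_{l\ge0}\frac{g_i^{\otimes l}}{\sqrt{l!}},\qquad v_j=e^{G_{jj}}\bigoplus_{l\ge0}\frac{(-g_j)^{\otimes l}}{\sqrt{l!}},$$
and these vectors have squared norm at most $e^3$. Proposition 2 gives $A\in20e^3K\subseteq402K$. ∎

**Remark 1.** Maximizing a linear function over $Q_1$ amounts to one linear program and one semidefinite program of order $2n$. With the choice of $k$ made in Section 4.3, this estimates the advantage of the best ranking over a random one within a factor $O(\log(2n/s))$, in time polynomial in $2^s$ and the input length.

### 4.2. The case of the weak order polytope

Ties require a second ingredient. Let $\mathrm{CUT}$ be the convex hull of the off-diagonal parts of the matrices $xx^\top$ with $x\in\{\pm1\}^S$. By independent rounding, it contains the off-diagonal part of $xx^\top$ for every $x\in[-1,1]^S$.

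Consider the linear functionals $\tilde{\mathbb E}$ on functions of $x\in\{\pm1\}^S$ of degree at most $2k+2$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le k+1$. Let $Q_2$ be the set of their matrices $(\tilde{\mathbb E}x_ix_j)_{i\ne j}$. This is the usual sum-of-squares relaxation, and it has size $\sum_{l\le k+1}\binom nl$.

**Proposition 3.** $\mathrm{CUT}\subseteq Q_2\subseteq(5+8\ln(4n/k))\,\mathrm{CUT}$.

The proof combines a pinning estimate, in the spirit of El Alaoui and Montanari (2022), with the truncated rounding of Charikar and Wirth (2004).

*Proof.* Only the second inclusion needs an argument. Let $Y=\tilde{\mathbb E}xx^\top$. Choose a uniform $k$-subset $T$, and condition $\tilde{\mathbb E}$ on the values of $x$ on $T$. The indicator of an assignment has degree $k$ and equals its own square. Hence the assignments have genuine probabilities, and each conditioned functional has a mean $\mu\in[-1,1]^S$ and a positive semidefinite covariance matrix. Averaging gives
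$$Y=\mathbb E\mu\mu^\top+\Sigma,\qquad\Sigma\succeq0,\qquad\Sigma_{ii}\le1 .$$

A covariance matrix is dominated by the second moment matrix about any fixed vector. Use the vector equal to $(n/k)x_i$ on $T$ and to zero elsewhere. With $\zeta=1-(n/k)1_T$, we obtain
$$\Sigma\preceq Y\circ\mathbb E\zeta\zeta^\top\preceq(n/k)I .$$
The last step uses the Schur product theorem and $\|\mathbb E\zeta\zeta^\top\|\le n/k$. (This matrix equals $\frac{n/k-1}{n-1}(nI-11^\top)$.)

Raise the diagonal of $\Sigma$ to one, obtaining $\Sigma'$ with $\|\Sigma'\|\le2n/k$. Let $g$ be a centered Gaussian vector with covariance $\Sigma'$. Let $\phi$ be truncation to $[-\theta,\theta]$, where $\theta^2=2\ln(4n/k)$. Its normalized Hermite coefficients satisfy $\phi_0=0$, $\phi_1=\Pr(|g_i|\le\theta)\ge\frac12$, and
$$\sum_{l\ge2}\phi_l^2\le\mathbb E(g_i-\phi(g_i))^2\le e^{-\theta^2/2}=\frac k{4n}.$$
Therefore
$$\mathbb E\,\phi(g)\phi(g)^\top=\phi_1^2\Sigma'+E,\qquad E=\sum_{l\ge2}\phi_l^2\,\Sigma'^{\circ l}.$$
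Entrywise powers of a correlation matrix do not increase its norm, so $0\preceq E\preceq\frac12I$. The off-diagonal part $N$ of $-E$ thus has norm at most $\frac12$.

We claim that $N\in\mathrm{CUT}$. The operator norm is submultiplicative for $\circ$, so the entrywise sine of $\frac\pi2N$ has norm at most $\sinh(\pi/4)<1$. Adding $I$ gives a covariance matrix, and the signs of the corresponding Gaussian vector have correlations $N_{ij}$.

Off the diagonal we now have $\phi_1^2\Sigma\in(\theta^2+1)\mathrm{CUT}$. Hence $Y\in(5+4\theta^2)\mathrm{CUT}$. ∎

**Theorem 3.** The set $\frac12(J+Q_1-Q_2)$ fits $P_{\rm WO}$ within a factor $O(\log(2n/k))$, with center $J/4$.

*Proof.* For a weak order $R$, let $E^R$ indicate the tied pairs. Then $x^R=\frac12(J+A^R-E^R)$. Giving independent signs to the classes of tied alternatives shows that $E^R\in\mathrm{CUT}$. So the set contains $P_{\rm WO}$.

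Let $D=P_{\rm WO}-J/4$. The linear orders give $\frac14J+\frac12K\subseteq D$, and the empty relation gives $-\frac14J\in D$. Hence $\frac14J\in D$ and $\frac14K\subseteq D$. Averaging a weak order having at most two classes with its reverse gives $-\frac14\mathrm{CUT}\subseteq D$. If $\lambda_1,\lambda_2$ are the factors in Theorem 2 and Proposition 3, then
$$\tfrac14J+\tfrac12Q_1-\tfrac12Q_2\subseteq(1+2\lambda_1+2\lambda_2)D.\qquad∎$$

### 4.3. The cases of the interval order and semiorder polytopes

Make two copies $i',i''$ of each alternative $i$, and apply Theorem 2 to these $2n$ objects. Let $\mathcal B$ and $Q_3$ be the images of the resulting sets $K$ and $Q_1$ under the map $A\mapsto(A_{i'j''})_{i\ne j}$. Then $\mathcal B\subseteq Q_3\subseteq\lambda_3\mathcal B$ with $\lambda_3=O(\log(2n/k))$.

**Theorem 4.** The set $\frac12(J+Q_3)$ fits both $P_{\rm IO}$ and $P_{\rm SO}$ within the factor $3+4\lambda_3$, with center $J/8$.

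*Proof.* Placing $i'$ at $h(i)$ and $i''$ at $\ell(i)$, with distinct endpoints, shows that $P_{\rm IO}\subseteq\frac12(J+\mathcal B)$.

Conversely, take a linear order of the copies, with image $b\in\mathcal B$, and a subset $X\subseteq S$. Put $iRj$ when $i\in X$, $j\notin X$, and $i'$ precedes $j''$. This relation satisfies the interval order condition and has no three-element chain, so it is a semiorder. Averaging over uniform $X$ gives $\frac18(J+b)\in P_{\rm SO}$.

Since $J\in\mathcal B$, we conclude that
$$\tfrac12(J+Q_3)-\tfrac18J\subseteq\big(\tfrac38+\tfrac12\lambda_3\big)\mathcal B\subseteq(3+4\lambda_3)\big(P_{\rm SO}-\tfrac18J\big).$$
The same inclusion holds for the larger polytope $P_{\rm IO}$. ∎

*Proof of the upper bound in Theorem 1.* All the formulations above have size at most $(2n/k)^{Ck}$ for an absolute constant $C\ge1$. Take $k=\max\{1,\lfloor s^2/(8C^2n)\rfloor\}$. If $k=1$, the size is at most $2^s$ provided $C_1\ge2C$. Otherwise $\log_2x\le2\sqrt x$ gives $Ck\log_2(2n/k)\le2C\sqrt{2nk}\le s$. In both cases $n/k=O((n/s)^2)$, so the factor is $O(\log(2n/s))$. ∎

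## 5. Approximate Formulations and Statistics

Suppose that $Q$ fits $P$ within the factor $\lambda$. The set $Q^-=p^0+(Q-p^0)/\lambda$ has a formulation of the same size, and $Q^-\subseteq P\subseteq Q$. Maximizing a concave log-likelihood over the probability vectors in $Q^-$ and in $Q$ thus gives two convex programs that bracket the maximum likelihood of the model. Likewise, the prior and posterior masses of $Q^-$ and $Q$ bracket the masses that enter a Bayes factor against the unrestricted model.

For linear orders, the factor has a behavioral meaning. The point $J/2+(p-J/2)/\lambda$ describes a respondent who follows $p$ with probability $1/\lambda$ and guesses otherwise. Membership in $Q$ guarantees that this respondent conforms to the random utility model. Theorem 1 gives the order of the smallest $\lambda$ for which a formulation of a given size can provide that guarantee while accepting the whole model.

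## 6. Optimality

We construct a linear function that is bounded by a constant on $K$, but appears to low-degree sums of squares to reach the order of $m$. We then transfer this gap to all small formulations. Fix integers $m,d\ge1$, and put
$$L=4^m,\qquad q=L^{20},\qquad M=16dq^{11}.$$

### 6.1. A system of equations that appears solvable

This subsection follows Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009), over a large field as in Bhaskara et al. (2012).

Let $\mathbb F$ be the field with $q$ elements, which has characteristic two. A *label* is an element $a$ of $\Omega=\mathbb F^2$, and we write $a(t)=a_0+a_1t$. Let $U$ be a set of $M$ *groups*. A *labeling* is an element $z\in\Omega^U$.

A *slot* is a pair $\sigma=(u,t)\in U\times\mathbb F$. Each slot receives an offset $o(\sigma)\in\mathbb F$. Under a labeling $z$, the slot *shows* the value $z_u(t)+o(\sigma)$. We partition the slots into *classes*, each contained in some $U\times\{t\}$. The equations ask that all slots of a class show the same value.

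**Lemma 1.** The offsets and classes can be chosen so that:

- **(E)** the slots of any $j$ groups, $1\le j\le16d$, meet more than $jq-5j/4$ classes;
- **(S)** for every labeling, $\sum_v|v|\max_yp_v(y)\le M\sqrt q$, where $p_v$ is the distribution of the values shown in the class $v$.

*Proof.* Give each slot an independent uniform offset and an independent uniform color among $M/q$ colors. A class consists of the slots with a given $t$ and a given color, so there are at most $M$ classes.

Expose the colors of the slots of $j$ groups one at a time. Each slot enters a class already met with conditional probability at most $jq/M$. The probability of at least $5j/4$ such repeats is therefore at most $(eq^2j/M)^{5j/4}$. Since $j/M\le q^{-11}$ and $q\ge2^{40}$, property (E) fails with probability at most
$$\sum_{j\le16d}\Big(\frac{eM}j\Big)^j\Big(\frac{eq^2j}M\Big)^{5j/4}\le\sum_{j\ge1}\big(e^{9/4}q^{-1/4}\big)^j<\frac13 .$$

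Now fix the colors, a labeling, and one value per class. The number of slots that show the value of their class is binomial with mean $M$. It exceeds $M\sqrt q$ with probability at most $(e/\sqrt q)^{M\sqrt q}$. There are at most $q^{3M}$ choices of labeling and values, so (S) fails with probability below $\frac13$. ∎

Fix such a system. For $\alpha\in\Omega^U$, let $|\alpha|$ count the groups with $\alpha_u\ne0$. Let $\chi_\alpha(z)=(-1)^{\operatorname{Tr}\sum_u\alpha_u\cdot z_u}$, where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. These characters form an orthonormal basis, and $\chi_\alpha\chi_\beta=\chi_{\alpha+\beta}$.

**Lemma 2.** There is a linear functional $\tilde{\mathbb E}$ on the real functions on $\Omega^U$ with the following properties.

1. $\tilde{\mathbb E}1=1$, and $|\tilde{\mathbb E}\chi_\alpha|\le1$ for all $\alpha$.
2. The matrix $(\tilde{\mathbb E}\chi_\alpha\chi_\beta)_{|\alpha|,|\beta|\le d}$ is positive semidefinite.
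3. For two slots in one class, the indicator that they show the same value is mapped to $1$.

*Proof.* Call a function $w$ from slots to $\mathbb F$ *balanced* if it sums to zero on every class. Let $|w|$ count the groups on which $w$ is not identically zero. Define $\partial w\in\Omega^U$ by $(\partial w)_u=\sum_tw(u,t)\,(1,t)$. We first show that
$$w\text{ balanced and }|w|\le16d\quad\Longrightarrow\quad|w|\le4|\partial w|.\tag{1}$$
The vectors $(1,t)$ are pairwise linearly independent. So a group counted in $|w|$ but not in $|\partial w|$ has at least three nonzero slots. The number $\nu$ of nonzero slots is thus at least $3|w|-2|\partial w|$. A class containing a nonzero slot contains at least two, so the slots of these $|w|$ groups meet at most $|w|q-\nu/2$ classes. Property (E) gives $\nu\le5|w|/2$, and (1) follows.

Put $\epsilon(w)=(-1)^{\operatorname{Tr}\sum_\sigma w(\sigma)o(\sigma)}$. Set $\tilde{\mathbb E}\chi_\alpha=\epsilon(w)$ if $\alpha=\partial w$ for a balanced $w$ with $|w|\le8d$, and set $\tilde{\mathbb E}\chi_\alpha=0$ otherwise. By (1), such a $w$ is unique. This gives property 1.

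For $|\alpha|,|\beta|\le d$, write $\alpha\sim\beta$ if $\alpha+\beta$ has such a witness $w$. The sum of witnesses for $\alpha\sim\beta$ and $\beta\sim\gamma$ involves at most $16d$ groups. By (1) it involves at most $8d$, so it is the witness for $\alpha\sim\gamma$. Hence $\sim$ is an equivalence relation. In each equivalence class fix $\alpha_0$, and let $w_\alpha$ witness $\alpha\sim\alpha_0$. The matrix in property 2 is block diagonal with entries $\epsilon(w_\alpha)\epsilon(w_\beta)$, so it is positive semidefinite.

For two distinct slots of a class, the indicator in property 3 equals $\frac1q\sum_{\theta\in\mathbb F}\epsilon(w_\theta)\chi_{\partial w_\theta}$, where $w_\theta$ equals $\theta$ on these two slots and zero elsewhere. Each of the $q$ summands is mapped to $1$. ∎

### 6.2. From labelings to rankings

We use two ideas from earlier work. Weights acting at many scales appear in Charikar et al. (2007) and Guruswami et al. (2008). Projection onto a subspace of consistent labelings appears in Briët, Regev and Saket (2015).

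Write the elements of $[L]=\{0,\dots,L-1\}$ with $m$ digits in base four. If $\xi$ and $\eta$ first differ at digit $j$, counted from the most significant, put
$$\kappa(\xi,\eta)=\begin{cases}4^{j-1}&\text{if }\eta_j\equiv\xi_j+1\pmod4,\\-4^{j-1}&\text{if }\eta_j\equiv\xi_j-1\pmod4,\\0&\text{otherwise.}\end{cases}$$
Put $\kappa(\xi,\xi)=0$. Thus $\kappa$ is a preference cycle of length four, repeated at every scale. For independent uniform $\xi,\eta$, each digit contributes $2(3-1)/16$ to the following expectation:
$$\mathbb E\,\kappa(\xi,\eta)\operatorname{sgn}(\eta-\xi)=m/4.\tag{2}$$

View $\kappa$ as an operator on $L^2([L])$ with the uniform probability measure. It annihilates constants. It is also block diagonal, with one block of norm $\frac12$ for each prefix, acting on the mean-zero functions of the next digit supported on that prefix. Hence
$$\kappa(\xi,\eta)=\psi(\xi)^\top H\psi(\eta),$$
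where the $L-1$ components of $\psi$ form an orthonormal basis of the mean-zero functions, and $H$ is skew-symmetric with $\|H\|\le1$. Note that $|\psi(\xi)|^2=L-1$.

Let $\mathcal H$ be a family of $q^8$ maps $h:\Omega\to[L]$ whose values at any four distinct labels are independent and uniform. For example, identify $\Omega$ with the field of order $q^2$, and compose the polynomials of degree at most three with a fixed map onto $[L]$ having equal fibers. Expectations over $\mathcal H$ are uniform.

The alternatives in this subsection are the pairs $(u,h)\in U\times\mathcal H$. For a label $a$, a slot $\sigma=(u,t)$ and a value $y\in\mathbb F$, define
$$\varphi_a(h)=\psi(h(a)),\qquad e_{\sigma,y}(a)=\frac1{\sqrt q}\Big(\mathbf 1[a(t)+o(\sigma)=y]-\frac1q\Big),\qquad\gamma_{\sigma,y}=\sum_ae_{\sigma,y}(a)\varphi_a .$$
The matrix $\sum_ye_{\sigma,y}e_{\sigma,y}^\top$ is the orthogonal projection of $\mathbb R^\Omega$ onto the mean-zero functions of $a(t)$. For distinct $t$, these subspaces are orthogonal. So for each group $u$, any vectors $f_a$, and any seminorm arising from a positive semidefinite form,
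$$\sum_{t,y}\Big\|\sum_ae_{(u,t),y}(a)f_a\Big\|^2\le\sum_a\|f_a\|^2.\tag{3}$$

For a skew-symmetric matrix $A$ on $U\times\mathcal H$ and maps $f,f':\mathcal H\to\mathbb R^{L-1}$, put
$$\beta_{uu'}(f,f')=\mathbb E_{h,h'}\,A_{(u,h),(u',h')}\,f(h)^\top Hf'(h'),$$
with $h,h'$ independent. Then $\beta_{uu'}(f,f')=\beta_{u'u}(f',f)$. Our linear function of $A$ is
$$W(A)=\frac1M\sum_v\frac1{|v|}\sum_{\sigma,\sigma'\in v}\sum_y\beta_{uu'}(\gamma_{\sigma,y},\gamma_{\sigma',y}),\tag{4}$$
where $v$ ranges over the classes and $u,u'$ are the groups of $\sigma,\sigma'$.

A labeling $z$ defines the weak order in which $(u,h)$ has utility $h(z_u)$. Let $A^z$ be its matrix.

**Lemma 3.** The function $z\mapsto W(A^z)$ satisfies $\tilde{\mathbb E}\,W(A^z)\ge m/8$.

*Proof.* For $A=A^z$, pairwise independence and (2) show that $\beta_{uu'}(\varphi_a,\varphi_{a'})$ equals $m/4$ if $a=z_u$ and $a'=z_{u'}$, and is zero otherwise. The sum over $y$ in (4) therefore equals
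$$\frac m{4q}\Big(\mathbf 1[\sigma,\sigma'\text{ show the same value}]-\frac1q\Big).$$
There are $Mq$ slots, so Lemma 2 gives $\tilde{\mathbb E}\,W(A^z)=\frac m4(1-\frac1q)$. ∎

Now fix an arbitrary linear order of $U\times\mathcal H$, with matrix $A$. It induces an order on $\mathcal H$ for each group $u$. For $0\le j\le\log_2|\mathcal H|$, let $\mathcal D_j(u)$ be the partition of $\mathcal H$ into $2^j$ consecutive sets of equal size in that order. Define
$$\|f\|_u^2=\sum_{j\ge1}j^2\sum_{I\in\mathcal D_j(u)}\big|\mathbb E[1_If]\big|^2 .$$
The next lemma is a discrete relative of the integral inequality of Young (1936). It holds however the two groups are interleaved.

**Lemma 4.** If $f$ and $f'$ have mean zero, then $|\beta_{uu'}(f,f')|\le14\,\|f\|_u\|f'\|_{u'}$.

*Proof.* Let $h_j$ be the first element of the member of $\mathcal D_j(u)$ containing $h$, and define $h'_l$ likewise for $u'$. Omitting $u,u'$ from the notation, set
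$$\Delta_{jl}=A_{h_j,h'_l}-A_{h_{j-1},h'_l}-A_{h_j,h'_{l-1}}+A_{h_{j-1},h'_{l-1}} .$$
By telescoping, $A_{h,h'}$ equals $\sum_{j,l\ge1}\Delta_{jl}$ plus terms depending on at most one of $h,h'$. Those terms contribute nothing to $\beta_{uu'}(f,f')$.

The function $\Delta_{jl}$ is constant on each product $I\times I'$ with $I\in\mathcal D_j(u)$ and $I'\in\mathcal D_l(u')$. It vanishes unless both sets are upper halves of their parents. To an upper half $I$, associate the closed segment of the whole linear order running from $(u,h_{j-1})$ to $(u,h_j)$. For fixed $j$ these segments are disjoint. The same holds for the sets $I'$.

If the segment of $I'$ contains neither endpoint of the segment of $I$, then $\Delta_{jl}=0$ on $I\times I'$, and symmetrically. So the matrix of values of $\Delta_{jl}$ has at most two nonzero entries in each row and column. These have absolute value at most $4$, so the matrix has norm at most $8$.

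Put $\varepsilon_j^2=\sum_{I\in\mathcal D_j(u)}|\mathbb E[1_If]|^2$, and define $\varepsilon'_l$ likewise. Then
$$|\beta_{uu'}(f,f')|\le8\sum_j\varepsilon_j\sum_l\varepsilon'_l\le\frac{8\pi^2}6\,\|f\|_u\|f'\|_{u'} .\qquad∎$$

**Lemma 5.** There is an absolute constant $C_W$ such that $W(A)\le C_W$ for the matrix $A$ of every linear order of $U\times\mathcal H$.

*Proof.* **Step 1: few labels are correlated with the order.** Let $I\subseteq\mathcal H$ have measure $\mu$, and put $b_a=|\mathbb E[1_I\varphi_a]|^2$. The components of all the $\varphi_a$ are orthonormal, so $\sum_ab_a\le\mu$.

For a set $\Theta$ of labels, let $B=\sum_{a\in\Theta}b_a$ and $\phi=\sum_{a\in\Theta}\langle\mathbb E[1_I\varphi_a],\varphi_a\rangle$. The summands of $\phi$ are four-wise independent, with mean zero, variance $b_a$, and square at most $Lb_a$. Since $B=\mathbb E[1_I\phi]$, Hölder's inequality gives
$$B^4\le\mu^3\,\mathbb E\phi^4\le\mu^3\Big(3B^2+L\sum_{a\in\Theta}b_a^2\Big).\tag{5}$$
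In particular, $B\le2\sqrt L\,\mu^{3/2}$ for every $\Theta$.

Fix a group $u$. Its partitions contain fewer than $2L^2$ sets $I$ of measure $\mu\ge L^{-2}$. For each of these, at most $L^2$ labels have $b_a>\mu/L^2$. Choose a set of exactly $2L^4$ labels containing all such labels. Call its members *heavy* for $u$, and call the other labels *light*.

Let $\Theta$ be the set of light labels, and let $I$ belong to one of the partitions.

- If $\mu\ge L^{-2}$, then $L\sum_{a\in\Theta}b_a^2\le B\mu/L\le B\mu^{3/2}$. So either $B\le\mu^{3/2}$, or (5) gives $B^4\le4\mu^3B^2$. Thus $B\le2\mu^{3/2}$.
- If $\mu<L^{-2}$, then $B\le2\sqrt L\,\mu^{3/2}\le2\mu^{5/4}$.

Summing over the partitions, with $C_2=2\sum_{j\ge1}j^22^{-j/4}$, we obtain
$$\sum_{a\text{ light}}\|\varphi_a\|_u^2\le C_2,\qquad\sum_{a\in\Omega}\|\varphi_a\|_u^2\le C_2\sqrt L .\tag{6}$$

**Step 2: the light labels contribute a constant.** Split each $\gamma_{\sigma,y}$ as $\gamma^{\rm light}_{\sigma,y}+\gamma^{\rm heavy}_{\sigma,y}$, according to the labels of the group of $\sigma$. By Lemma 4, Cauchy–Schwarz, (3) and (6), the terms of (4) with two light arguments total at most
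$$\frac{14}M\sum_v\frac1{|v|}\sum_y\Big(\sum_{\sigma\in v}\|\gamma^{\rm light}_{\sigma,y}\|_u\Big)^2\le\frac{14}M\sum_{\sigma,y}\|\gamma^{\rm light}_{\sigma,y}\|_u^2\le14C_2 .$$

**Step 3: the heavy labels cannot agree.** By the symmetry of $\beta$, the remaining terms form two sums like (4). In each, the first argument is $\gamma^{\rm heavy}$ and the second is some $\delta\in\{\gamma,\gamma^{\rm light}\}$. For either choice, $\sum_y\delta_{\sigma',y}=0$, and (3) and (6) give $\sum_{\sigma',y}\|\delta_{\sigma',y}\|_{u'}^2\le MC_2\sqrt L$.

Enumerate the heavy labels of each group, so that together they form $2L^4$ labelings. Consider one such labeling $z$, and let $y(\sigma)$ be the value shown by $\sigma$. We have
$$\sum_ye_{\sigma,y}(z_u)\,\delta_{\sigma',y}=q^{-1/2}\delta_{\sigma',y(\sigma)} .$$
By Lemma 4 and (6), the contribution of $z$ is at most
$$\frac{14(C_2\sqrt L)^{1/2}}{M\sqrt q}\sum_v\sum_{\sigma'\in v}\sum_yp_v(y)\,\|\delta_{\sigma',y}\|_{u'} .$$
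Property (S) gives $\sum_v|v|\sum_yp_v(y)^2\le M\sqrt q$. By Cauchy–Schwarz, the contribution is therefore at most $14C_2\sqrt L\,q^{-1/4}=14C_2L^{-9/2}$.

The two sums thus total at most $56C_2$, and we may take $C_W=70C_2$. ∎

### 6.3. From sums of squares to all formulations

We use the pattern matrices of Lee et al. (2015). Like Kothari and Lin (2026), we look for square roots with small high-degree Fourier coefficients, but we construct them one coordinate at a time.

Let $\Lambda$ be a positive integer. An array $x\in\Omega^{U\times[\Lambda^2]}$ lists $\Lambda^2$ labels for each group. A selection $\omega\in[\Lambda^2]^U$ extracts from it the labeling $x_\omega=(x_{u,\omega_u})_{u}$. Expectations over $x$, $\omega$ and $z$ are uniform, and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 6.** Suppose that $f(x_\omega)=\operatorname{tr}(X(x)Y(\omega))$ for all $x,\omega$, with positive semidefinite matrices $X(x)$ and $Y(\omega)$. Then
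$$f=\sum_{\alpha,\beta}\Lambda^{-(|\alpha|+|\beta|)/2}\,G_{\alpha\beta}\,\chi_\alpha\chi_\beta$$
for a matrix $G\succeq0$ with $\|G\|_F\le\max_x\|X(x)\|_F\,\max_\omega\|Y(\omega)\|_F$.

*Proof.* For any positive semidefinite matrix function $X$, we construct positive semidefinite block matrices $\mathbf X^\omega=(\mathbf X^\omega_{\alpha\beta})$ such that
$$\begin{aligned}\mathbb E[X(x)\mid x_\omega=z]&=\sum_{\alpha,\beta}\Lambda^{-(|\alpha|+|\beta|)/2}\chi_\alpha(z)\chi_\beta(z)\,\mathbf X^\omega_{\alpha\beta},\\ \mathbb E_\omega\|\mathbf X^\omega\|_F^2&\le\mathbb E_x\|X(x)\|_F^2 .\end{aligned}\tag{7}$$
The lemma then follows from Cauchy–Schwarz, with $G_{\alpha\beta}=\mathbb E_\omega\operatorname{tr}(\mathbf X^\omega_{\alpha\beta}Y(\omega))$.

Suppose first that there is only one group. Let $\bar X=\mathbb EX$ and $X^\omega(z)=\mathbb E[X\mid x_\omega=z]$. The functions $X^\omega(x_\omega)-\bar X$ are projections of $X-\bar X$ onto mutually orthogonal subspaces. Hence
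$$\mathbb E_\omega\mathbb E_z\|X^\omega(z)-\bar X\|_F^2\le\Lambda^{-2}\,\mathbb E\|X-\bar X\|_F^2 .\tag{8}$$

Fix $\omega$, and expand the positive semidefinite square root $R(z)=X^\omega(z)^{1/2}$ as $\sum_\alpha\chi_\alpha(z)R_\alpha$. Put
$$\mathbf X^\omega_{\alpha\beta}=\Lambda^{(|\alpha|+|\beta|)/2}R_\alpha R_\beta,\qquad V=\sum_{\alpha\ne0}R_\alpha^2 .$$
Then $\mathbf X^\omega\succeq0$, the identity in (7) holds, and $\bar X=R_0^2+V$. Every matrix $N$ satisfies $\|N^\top N\|_F=\|NN^\top\|_F$. Using this and $0\preceq V\preceq\bar X$, we get
$$\|\mathbf X^\omega\|_F^2=\|\bar X+(\Lambda-1)V\|_F^2\le\|\bar X\|_F^2+(\Lambda^2-1)\operatorname{tr}(\bar XV).\tag{9}$$

Let $T=\bar X^{1/2}$. Since $V\preceq\mathbb E_z(R-T)^2$,
$$\operatorname{tr}(\bar XV)\le\mathbb E_z\|T(R-T)\|_F^2\le\mathbb E_z\|R^2-T^2\|_F^2=\mathbb E_z\|X^\omega(z)-\bar X\|_F^2 .$$
To check the middle inequality, use an eigenbasis of $T$ on the left and one of $R$ on the right. It then reduces to $|\tau(\rho-\tau)|\le|\rho^2-\tau^2|$ for $\tau,\rho\ge0$. Together with (8) and (9), this proves (7) for one group.

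In general, apply this construction to the first group, for each fixed value of the labels of the other groups. The result $\mathbf X^{\omega_1}$ is a positive semidefinite matrix function of those labels. Apply the induction hypothesis to it. The identities compose because they are linear, and the norm inequalities chain. ∎

### 6.4. Proof of the lower bound

We use two standard facts. Suppose that a set has a formulation of size $r$, that it contains finitely many points $A^x$, and that finitely many affine functions $\ell_\omega$ are nonnegative on it.

- One can write $\ell_\omega(A^x)=\operatorname{tr}(X(x)Y(\omega))$ with positive semidefinite matrices of order $r+1$. This is conic duality on the smallest face of the cone containing the feasible set; see Gouveia, Parrilo and Thomas (2013).
- The factors can be chosen with $\max\|X(x)\|\max\|Y(\omega)\|\le(r+1)\max\ell_\omega(A^x)$ in operator norm (Fawzi et al., 2015, Corollary 6.8).

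*Proof of the lower bound in Theorem 1.* Let $Q$ have a formulation of size $r\le2^s$ and fit $P$ within the factor $\lambda$. By Proposition 1, its image $Q'$ under $x\mapsto x-x^\top$ satisfies $K\subseteq Q'\subseteq6\lambda K$.

Put
$$d=2\lceil s\rceil+4\le8s,\qquad m=\Big\lfloor\frac1{1880}\log_2\frac n{128s}\Big\rfloor .$$
If $m<1$, then $n/s$ is bounded, and $\lambda\ge1$ suffices. Otherwise take the construction above, with $\Lambda=q^{14}$. The set $U\times[\Lambda^2]\times\mathcal H$ has $16dq^{47}\le128s\,2^{1880m}\le n$ elements, so we regard it as a subset of $S$.

An array $x$ defines a weak order on $S$. The alternative $(u,j,h)$ has utility $h(x_{u,j})$, and all remaining alternatives have utility zero. Let $A^x\in K$ be its matrix. For a selection $\omega$, let $W_\omega$ be the function $W$ applied to the alternatives $(u,\omega_u,h)$.

Lemma 5 and the symmetry of $K$ give $|W_\omega|\le C_W$ on $K$. With $\rho=6\lambda C_W$, the affine functions $\rho-W_\omega$ are therefore nonnegative on $Q'$. Moreover,
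$$\rho-W_\omega(A^x)=f(x_\omega),\qquad\text{where } f(z)=\rho-W(A^z)\in[0,2\rho].$$
The two facts above and Lemma 6 yield a representation of $f$ with $\|G\|_F\le2\rho(r+1)^2$.

Apply $\tilde{\mathbb E}$ to this representation. By Lemma 2, the terms with $|\alpha|,|\beta|\le d$ have a nonnegative sum. For the other terms, observe that
$$\sum_{|\alpha|+|\beta|>d}\Lambda^{-|\alpha|-|\beta|}\le16^{-d}\Big(1+\frac{16q^2}\Lambda\Big)^{2M}\le16^{-d}e^{512d/q}\le4^{-d}.$$
Cauchy–Schwarz now gives
$$\tilde{\mathbb E}f\ge-2^{-d}\|G\|_F\ge-2^{-d}\cdot2\rho\cdot2^{2s+2}\ge-\rho/2 .$$
On the other hand, Lemma 3 gives $\tilde{\mathbb E}f\le\rho-m/8$. Hence $\rho\ge m/12$, that is, $\lambda\ge m/(72C_W)$. Since $m\ge1$, this is at least a constant multiple of $\log_2(2n/s)$. ∎

## 7. Conclusions and Discussion

The four classical random preference models obey the same law: a formulation of size $2^s$ can fit the model within a factor $\Theta(\log(2n/s))$, and no better. The exponential size of the flow formulations is therefore not caused by their exactness or their linearity, since every constant factor already forces size $2^{\Omega(n)}$. Conversely, size $2^{\varepsilon n}$ gives the factor $O(\log(1/\varepsilon))$. This includes semiorders, whose exact network in Davis-Stober et al. (2018) has factorial size.

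The results are asymptotic. We have not optimized the constants, and they are too large to guide experiments with a handful of alternatives. Two questions remain: what is the smallest factor attainable at size $2^{\varepsilon n}$ for a given $\varepsilon$, and how much statistical power do these formulations lose on typical data rather than in the worst case?

## References

Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A., Zhou, Y., 2012. Polynomial integrality gaps for strong SDP relaxations of Densest $k$-subgraph. SODA. arXiv:1110.1360.

Briët, J., Regev, O., Saket, R., 2015. Tight hardness of the non-commutative Grothendieck problem. FOCS.

Charikar, M., Makarychev, K., Makarychev, Y., 2007. On the advantage over random for maximum acyclic subgraph. FOCS.

Charikar, M., Wirth, A., 2004. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS.

Davis-Stober, C.P., Doignon, J.-P., Fiorini, S., Glineur, F., Regenwetter, M., 2018. Extended formulations for order polytopes through network flows. Journal of Mathematical Psychology 87, 1–10.

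El Alaoui, A., Montanari, A., 2022. An information-theoretic view of stochastic localization. IEEE Transactions on Information Theory 68.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, 2026. Preprint, arXiv:2612.35578.

Fawzi, H., Gouveia, J., Parrilo, P.A., Robinson, R.Z., Thomas, R.R., 2015. Positive semidefinite rank. Mathematical Programming 153.

Fishburn, P.C., 1985. Interval Orders and Interval Graphs. Wiley.

Gouveia, J., Parrilo, P.A., Thomas, R.R., 2013. Lifts of convex sets and cone factorizations. Mathematics of Operations Research 38.

Grigoriev, D., 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science 259.

Guruswami, V., Manokaran, R., Raghavendra, P., 2008. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. FOCS.

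Kothari, P.K., Lin, A.D., 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Krivine, J.-L., 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics 31.

Lee, J.R., Raghavendra, P., Steurer, D., 2015. Lower bounds on the size of semidefinite programming relaxations. STOC.

Maksimenko, A.N., 2017. Boolean quadric polytopes are faces of linear ordering polytopes. Siberian Electronic Mathematical Reports 14.

Nemirovski, A., Roos, C., Terlaky, T., 1999. On maximization of quadratic form over intersection of ellipsoids with common center. Mathematical Programming 86.

OpenAI, 2026. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

Schoenebeck, G., 2008. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS.

Tulsiani, M., 2009. CSP gaps and reductions in the Lasserre hierarchy. STOC.

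Young, L.C., 1936. An inequality of the Hölder type, connected with Stieltjes integration. Acta Mathematica 67.
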